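# Feasible directions with continuous substitutes in Banach spaces: compact, limited and Opial step regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ℝⁿ the method of feasible directions of [1] has only stationary cluster points, although its substitutes are merely continuous. We determine when this remains true in a real Banach space. We consider problems with inequality constraints only, draw directions from a closed, bounded, convex, symmetric set B, allow vanishing errors in the direction problem, and test stationarity along B. All norm cluster points are stationary

- for all convex substitutes if and only if B is compact;
- for all linear substitutes if and only if B is limited;
- for all linear substitutes without constraints if and only if B satisfies a weak* Opial condition.

For a ball the last case holds in ℓ_p and fails in L_p[0,1] (1 < p < ∞, p ≠ 2). We also construct a convex, Lipschitz, C^∞ function on ℓ₂ with bounded level sets which steepest descent with exact line minimization does not minimize.

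## Introduction

The convergence theorem [1, theorem 2] asks for very little. The substitutes depend continuously on all their arguments, and they have to be tangent only at the cluster point. The proof uses finite dimension to extract a convergent subsequence from the solutions of the direction problem. We ask what the step region must really satisfy for the theorem to hold.

The infinite-dimensional cluster point theorems known to us, for instance [2], [3], assume a norm-continuous derivative. The hypotheses of [1] give only weak* continuity, and then the answer depends on the geometry of the space. Theorems 1 and 2 give necessary and sufficient conditions for three classes of problems. Theorem 3 treats smooth convex problems in Hilbert space, where norm cluster points may be absent.

## Problem statement and iterative scheme

Let X be a real Banach space with dual X*. We study

$$\text{(P)}\qquad \min\{F(x)\mid x\in X,\ f_t(x)\le 0\ \ \forall t\in T\},$$

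so that the set C of [1] is the whole space. Write S for the admissible domain and Φ(x,ξ), φ_t(x,ξ) for the substitutes of F(ξ), f_t(ξ). Topological terms refer to the norm unless qualified. Throughout we assume:

**(A1)** T is a compact metric space, possibly empty. The functions F, f, Φ, φ are continuous on X, T×X, S×X, T×S×X respectively.

**(A2)** For each x∈S the functions Φ(x,·), φ_t(x,·) are convex and agree with F, f_t at x. They differ from F(ξ), f_t(ξ) by o(‖ξ−x‖), uniformly in t. No uniformity in x is required.

Our positive results use (A2) only at the cluster point. Our counterexamples satisfy it everywhere.

Fix α > 0 and a closed, bounded, convex, symmetric set B ≠ {0}, the *step region*. In [1] it is the ball of radius β. Put R = sup{‖d‖ | d∈B}. For g∈X* and a bounded symmetric set D put |g|_D = sup{⟨g,d⟩ | d∈D}.

The iteration starts at x¹∈S. Given x^k, let T^k = {t | f_t(x^k) ≥ −α} and

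$$H^k(d)=\max\{\Phi(x^k,x^k+d)-F(x^k),\ \varphi_t(x^k,x^k+d)\ (t\in T^k)\}.$$

The infimum of H^k on B need not be attained, so we admit errors ε_k → 0. The direction d^k and the point x^{k+1} are chosen such that

$$(1)\qquad d^k\in B,\quad H^k(d^k)\le \inf_B H^k+\varepsilon_k ,$$

$$(2)\qquad x^{k+1}\ \text{minimizes } F \text{ on } [x^k,x^k+d^k]\cap S .$$

We call x̂∈S *stationary* if the system

$$(3)\qquad d\in B,\quad \Phi(\hat x,\hat x+d)<F(\hat x),\quad \varphi_t(\hat x,\hat x+d)<0\ \text{ whenever } f_t(\hat x)=0$$

is inconsistent. The d∈X which satisfy these inequalities form an open set, stable under multiplication by λ∈(0,1]. So the restriction d∈B is immaterial if B spans a dense subspace, and stationarity is then the Kolmogorov-type condition of [1, theorem 1].

We distinguish three classes of problems.

- **Class I:** all problems and substitutes satisfying (A1), (A2).
- **Class II:** those of class I whose substitutes are *linear*, that is, affine in ξ. These substitutes are the Fréchet linearizations. By (A1), F′(x) and f_t′(x) are weak* continuous in x and (t,x).
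- **Class III:** those of class II with T = ∅. The method is then steepest descent relative to B.

We call B *reliable* for a class if, for every problem of the class, every cluster point of every sequence generated by (1), (2) is stationary.

## Convergence

The set B is *limited* if |e_n|_B → 0 for every weak* null sequence e_n in X*. Compact sets are limited. The unit ball of c₀ is limited in ℓ_∞ without being compact [4].

We say that B satisfies the *Opial condition* if

$$\text{(O)}\qquad \liminf|e_n|_B<\liminf|e_n+g|_B\quad\text{whenever } e_n\to0 \text{ weak* and } |g|_B>0 .$$

For a ball this is the weak* form of the condition introduced in [5] for nonexpansive mappings. Every limited B satisfies (O).

Let x̂ be a cluster point of {x^k}, say x^κ → x̂. Then x̂∈S, and since F(x^k) does not increase,

$$(4)\qquad F(x^k)\ge F(\hat x)\quad\forall k .$$

We judge the direction d^κ by the substitutes at x̂, setting

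$$\hat H^\kappa=\max\{\Phi(\hat x,\hat x+d^\kappa)-F(\hat x),\ \varphi_t(\hat x,\hat x+d^\kappa)\ (t\in T^\kappa)\}.$$

The next lemma is the part of the argument of [1] which needs no compactness in X.

**Lemma 1:** *a) lim inf Ĥ^κ ≥ 0. b) If x̂ is not stationary, then lim sup H^κ(d^κ) < 0.*

**Proof:** a) Suppose Ĥ^κ ≤ −c < 0 along a subsequence. Fix λ∈(0,1) so small that on the ball ‖y−x̂‖ ≤ 2λR the errors in (A2) are at most cλ/2, and |f_t(y)−f_t(x̂)| ≤ α/2 for all t. For large κ this ball contains x^κ and z^κ = x^κ+λd^κ. We have

$$z^\kappa=\lambda(\hat x+d^\kappa)+(1-\lambda)y^\kappa,\qquad y^\kappa=\hat x+\frac{x^\kappa-\hat x}{1-\lambda}\to\hat x .$$

By convexity,

$$f_t(z^\kappa)\le-\tfrac12c\lambda+(1-\lambda)\varphi_t(\hat x,y^\kappa)\qquad(t\in T^\kappa),$$

$$F(z^\kappa)-F(\hat x)\le-\tfrac12c\lambda+(1-\lambda)\big(\Phi(\hat x,y^\kappa)-F(\hat x)\big).$$

Here Φ(x̂,y^κ) → F(x̂), and φ_t(x̂,y^κ) → f_t(x̂) ≤ 0 uniformly in t. So both right-hand sides are eventually negative. For t∉T^κ we have f_t(z^κ) ≤ f_t(x^κ)+α < 0. Thus z^κ competes in (2), and F(x^{κ+1}) < F(x̂), contrary to (4).

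b) Let d solve (3), and let U = {t | φ_t(x̂,x̂+d) < 0}. On the compact set T∖U the values f_t(x̂) have a negative upper bound and the values φ_t(x̂,x̂+d) are bounded. By convexity, for some small λ∈(0,1),

$$\max\{\Phi(\hat x,\hat x+\lambda d)-F(\hat x),\ \varphi_t(\hat x,\hat x+\lambda d)\ (t\in T)\}<0 .$$

Hence lim sup H^κ(λd) < 0 by (A1), and (1) gives the assertion. q.e.d.

**Theorem 1:** *a) If B is compact, it is reliable for class I. b) If B is limited, it is reliable for class II. c) If B satisfies (O), it is reliable for class III.*

**Proof:** For a) and b) it suffices, by lemma 1, to show that H^κ(d^κ) − Ĥ^κ → 0.

a) The functions Φ(x,x+d)−F(x) and φ_t(x,x+d) are uniformly continuous on the compact set of all (t,x,d) with t∈T, x∈{x^κ}∪{x̂}, d∈B.

b) The sequence F′(x^κ)−F′(x̂) is weak* null. By (A1) and the compactness of T, so is $f'_{t_\kappa}(x^\kappa)-f'_{t_\kappa}(\hat x)$ for any choice of t_κ∈T. Since B is limited,

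$$|F'(x^\kappa)-F'(\hat x)|_B\to0,\qquad \sup_t|f_t'(x^\kappa)-f_t'(\hat x)|_B\to0 .$$

Also f_t(x^κ) → f_t(x̂) uniformly in t. The claim follows.

c) Let g = F′(x̂) and e_κ = F′(x^κ)−g. The sequence e_κ is weak* null, hence bounded, and we may assume that |e_κ|_B and |g+e_κ|_B converge. By (1),

$$\hat H^\kappa=\langle g+e_\kappa,d^\kappa\rangle-\langle e_\kappa,d^\kappa\rangle\le-|g+e_\kappa|_B+\varepsilon_\kappa+|e_\kappa|_B .$$

If x̂ is not stationary, then |g|_B > 0, and by (O) the right-hand side has a negative limit. This contradicts lemma 1a). q.e.d.

Part a) is essentially the argument of [1]. The inequality used in c) also underlies Sims' description of Opial's condition by support functionals [6].

## Necessity of the conditions

We use two classical results.

- *Kadec–Pełczyński* [7, theorem 1.5.6]: a bounded set at positive distance from 0 contains a basic sequence, unless its weak closure is weakly compact and does not contain 0.
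- *Bishop–Phelps* [8]: the functionals which attain their supremum on a given nonempty, closed, bounded, convex subset of a real Banach space are norm dense in the dual.

**Lemma 2:** *A bounded sequence without convergent subsequences has a subsequence z_k for which there are uniformly bounded h_i∈X\* with ⟨h_i,z_k⟩ = δ_{ik}.*

**Proof:** After removing finitely many terms, the sequence is bounded away from 0. Either it contains a basic sequence, and we put z = 0, or a subsequence has a weak limit z. In the second case apply the Kadec–Pełczyński theorem to a tail of this subsequence, translated by −z.

In both cases infinitely many of the vectors z_k−z form, in some order, a basic sequence bounded away from 0. Its coefficient functionals are uniformly bounded. If z ≠ 0, we discard initial terms until z lies outside the closed span, and define the functionals to be zero at z. Hahn–Banach extension gives the h_i. q.e.d.

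**Lemma 3:** *Let D be closed, bounded, convex and symmetric. Let e_n → 0 weak\* and |e_n|_D → ρ > 0. Then there are indices n₁ < n₂ < …, vectors d^k∈D, and functionals p_k, h_k with*

$$\|p_k-e_{n_k}\|\to0,\quad \langle p_k,d^k\rangle=-|p_k|_D,\quad \langle p_k,d^j\rangle=0\ \ (j<k),\quad \langle h_i,d^k\rangle=\delta_{ik}.$$

**Proof:** Suppose d¹,…,d^{k−1} are chosen, and let E be their span. The restrictions of e_n to E tend to 0 in norm. So for some n_k > n_{k−1} the distance from $e_{n_k}$ to E^⊥ = (X/E)* is less than 1/k.

The image of D in X/E is bounded and convex. It is closed because E has finite dimension. By the Bishop–Phelps theorem, some p_k∈E^⊥ within 1/k of $e_{n_k}$ attains its maximum on D. By symmetry it attains its minimum, at a point which we call d^k.

Since p_k → 0 weak* and ⟨p_k,d^k⟩ → −ρ, no subsequence of d^k converges. We pass to the subsequence given by lemma 2. q.e.d.

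The next lemma builds an objective function around prescribed directions and derivatives. It does not require smooth bump functions on X.

**Lemma 4:** *Let g_k → g weak\*. Let d^k be bounded, with functionals h_i such that*

$$\langle h_i,d^k\rangle=\delta_{ik},\qquad\langle g,d^k\rangle=0,\qquad\langle g_{k+1},d^k\rangle=0\qquad(i,k\ge1).$$

*Put $x^k=-\sum_{j\ge k}2^{-j}d^j$. There is a Lipschitz, Fréchet differentiable function F on X, with weak\* continuous derivative, such that F′(0) = g, F′(x^k) = g_k, and x^{k+1} is the only minimizer of F on the line x^k+ℝd^k.*

**Proof:**

— Choose 1 ≥ w₁ ≥ w₂ ≥ … > 0 with Σw_i²‖h_i‖² ≤ 1, and define A: X → ℓ₂ by Ax = (w_i⟨h_i,x⟩)_i. Let r_i = 2^{−i}w_i. The i-th coordinate of Ax^k is −r_i for i ≥ k, and 0 for i < k. Hence the closed sets

$$U_k=\{x\mid \|Ax-Ax^k\|\le r_k/3\}$$

are pairwise disjoint. On U_k we have ‖Ax‖ ≥ 2r_k/3, and the supremum of ‖Ax‖ over U_k tends to 0.

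— Let Q(x) = (1+‖Ax‖²)^{1/2} and q_k = g_k−g−Q′(x^k). Since Q′(x^k) → 0, the sequence q_k is weak* null. Take a C^∞ function χ: ℓ₂ → [0,1] with bounded derivative, χ(0) = 1, and χ(y) = 0 for ‖y‖ ≥ 1/3. With η_k = r_k²/10 define

$$b_k(x)=\eta_k\,\chi\Big(\frac{Ax-Ax^k}{r_k}\Big)\sin\frac{\langle q_k,x-x^k\rangle}{\eta_k},\qquad b=\sum_k b_k,\qquad F=g+Q+b .$$

— Outside ker A the sum is locally finite, so F is C^∞ there. Since b′(x^k) = q_k, we get F′(x^k) = g_k. Moreover |b(x)| ≤ ‖Ax‖² everywhere. So b has Fréchet derivative 0 at each point of ker A, and F′(0) = g.

— On U_k the derivative b′(x) is a multiple of q_k, with a factor in [−1,1], plus a functional of norm O(r_k). Off the sets U_k it vanishes. So F′ is bounded and F is Lipschitz. A sequence converging to a point of ker A has only finitely many terms in each U_k, and therefore b′ tends weak* to 0 along it. Thus F′ is weak* continuous.

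— Consider the line x = x^{k+1}+μd^k, which contains x^k. On it g vanishes and

$$Q(x)=\big(1+\|Ax^{k+1}\|^2+w_k^2\mu^2\big)^{1/2}.$$

The line misses U_j for j < k, as coordinate j of Ax shows. It misses U_j for j > k+1, as coordinate k+1 shows. The formula for Q gives ⟨q_{k+1},d^k⟩ = 0, so b_{k+1} vanishes on the line.

Hence F = Q on the line, except in U_k. There |w_kμ| ≥ 2r_k/3. Since ‖Ax^{k+1}‖² ≤ 1/3 and r_k ≤ 1/2, this gives Q(x)−Q(x^{k+1}) ≥ r_k²/6 > |b_k(x)|. So μ = 0 is the only minimizer. q.e.d.

Since F′ is bounded and weak* continuous, the linearization of this F satisfies (A1) and (A2).

We need one more formula. If |g|_B > 0 and D = B∩ker g, then

$$(5)\qquad \min_{s\in\mathbb R}|e+sg|_B=|e|_D\qquad\forall e\in X^* .$$

Indeed, give the span of B the norm whose unit ball is B. Restrict e to the kernel of g in this space and extend it again without increasing its norm. The extension differs from e by a multiple of g.

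**Theorem 2:** *All three conditions of theorem 1 are necessary. In each case below there is a problem for which the method generates a sequence converging to a non-stationary point.*

*a) B is not compact. The problem is of class I with T = ∅. The function F is convex and Lipschitz, has bounded level sets and attains its minimum. We have ε_k = 0, and (1), (2) have unique solutions.*

*b) B is not limited. The problem is of class II, with Lipschitz F and a single affine constraint. We have ε_k = 0.*

*c) B violates (O). The problem is of class III, with Lipschitz F. If the inequality in (O) is strictly reversed for some e_n and g, then ε_k = 0 can be achieved.*

**Proof of a):**

— Lemma 2 gives z₀, z₁, …∈B with uniformly bounded biorthogonal functionals h₀, h₁, …. For j,k ≥ 1 put

$$d^k=\tfrac12(z_0+z_k),\qquad x^k=-\sum_{i\ge k}2^{-i-1}d^i,\qquad l_0=-2h_0,\qquad l_j=l_0+4h_j .$$

For all j ≥ 0 we have ⟨l_j,d^k⟩ = −1+2δ_{jk}. Also ⟨l_j,x^k⟩ equals 2^{−k} for j < k, and 2^{−k}−2^{−j} for j ≥ k. Define

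$$m(x)=\max\{\|x\|-2R,0\}-\tfrac12,\qquad F(x)=\max\Big\{m(x),\ \sup_{j\ge0}\langle l_j,x\rangle\Big\}.$$

Then F(0) = 0 and F(z₀) = −1/2 = min F. On the segment [x^k,x^k+d^k] we have F(x^{k+1}+μd^k) = 2^{−k−1}+|μ|. So x^{k+1} is the only solution of (2).

— Let

$$\Psi_k(\xi)=\max\Big\{m(\xi)+\frac{2^{-k}}{R}\|\xi-x^k-d^k\|,\ \ \sup_{j\ne k}\langle l_j,\xi\rangle\Big\}.$$

This function equals −1/2 at x^k+d^k and is larger elsewhere. The terms in which Ψ_k and F differ are nonpositive at x^k, whereas ⟨l₀,x^k⟩ > 0. So Ψ_k = F near x^k. The Ψ_k are convex, have a common Lipschitz constant, and converge pointwise to F.

— Choose disjoint closed balls V_k centered at x^k, not containing 0 and with radii tending to 0, such that Ψ_k = F on a neighbourhood of V_k. Choose continuous χ_k: X → [0,1] vanishing off V_k, with χ_k(x^k) = 1. Set

$$\Phi(x,\xi)=F(\xi)+\sum_k\chi_k(x)\big(\Psi_k(\xi)-F(\xi)\big).$$

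Each Φ(x,·) is convex and coincides with F near x, which gives (A2). Continuity is clear where x ≠ 0. At x = 0 it follows from the pointwise convergence and the common Lipschitz constant.

Thus d^k is the only exact solution of (1), and x^k → 0. At 0 the system (3) has the solution z₀.

**Proof of b):**

— Take a weak* null sequence with inf|e_n|_B > 0. Take v∈B and g∈X* with ⟨g,v⟩ = 1, and let D = B∩ker g. For d∈B the vector d−⟨g,d⟩v lies in (1+|g|_B)D. Therefore

$$|e_n|_B\le(1+|g|_B)\,|e_n|_D+|g|_B\,|\langle e_n,v\rangle| ,$$

and lemma 3 applies to a subsequence. Multiplying the resulting p_k by bounded positive factors, we may assume |p_k|_D = a, where a = α/2.

— By (5) there are s_k with |p_k+s_kg|_B = a. Evaluation at v shows that they are bounded, so we may assume s_k → s. Put σ = 1+|s| and

$$g_k=p_k+(s_k+\sigma)g,\qquad f(x)=-\sigma\langle g,x\rangle-a .$$

Then g_k → (s+σ)g weak*, and s+σ ≥ 1. Lemma 4 provides F and x^k. We take f as the only constraint.

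— The lines x^k+ℝd^k lie in ker g, where f = −a. So they are admissible, and the constraint belongs to T^k. For d∈B, bounding the maximum below by the mean,

$$H^k(d)=\max\{\langle g_k,d\rangle,\ -a-\sigma\langle g,d\rangle\}\ \ge\ \tfrac12\big(\langle p_k+s_kg,d\rangle-a\big)\ \ge\ -a .$$

Equality holds at d^k. Thus the method generates x^k → 0 with ε_k = 0. At 0 the constraint is inactive, and −v solves (3).

**Proof of c):**

— Let e_n and g violate (O). The functions s ↦ |e_n+sg|_B have a common Lipschitz constant and are uniformly coercive. Along a suitable subsequence they converge locally uniformly to a function r with r(1) ≤ r(0). Hence r has a minimizer different from 0. After rescaling g we may assume that 1 is a minimizer.

— Put D = B∩ker g. By (5) and weak* lower semicontinuity,

$$|e_n|_D\to r(1)=\lim|e_n+g|_B\ge|g|_B>0 .$$

Apply lemma 3 and set g_k = g+p_k. Then ⟨g_k,d^k⟩ = −|p_k|_D and inf_B g_k = −|g_k|_B both tend to −r(1). So (1) holds with ε_k → 0 for the function F of lemma 4. The limit 0 is not stationary, because |F′(0)|_B = |g|_B > 0.

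— If (O) is strictly reversed, then 0 is not a minimizer of r. In this case take instead g_k = p_k+s_kg, where s_k attains the minimum in (5) for e = p_k. Then ⟨g_k,d^k⟩ = −|g_k|_B. Along a subsequence s_k tends to a minimizer s ≠ 0 of r, and lemma 4 applies with limit sg. q.e.d.

Weak* null sequences and limited sets have been used before to separate Gâteaux from Fréchet differentiability [9], [10]. The functions in b) and c) are Fréchet differentiable everywhere. They are necessarily nonconvex: a continuous convex Fréchet differentiable function has a norm-continuous derivative, and the proof of theorem 1b) would then apply to any B.

**Example:** Let B be the ball of radius β, as in [1]. By the Josefson–Nissenzweig theorem [4, chapter XII], a ball is limited only if dim X < ∞. So with even one affine constraint, the theorem of [1] characterizes finite dimension. For class III the answer depends on the norm.

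- The ball is reliable in Hilbert spaces, in ℓ_p (1 < p < ∞) and in c₀. In their duals ‖e_n+g‖^q−‖e_n‖^q → ‖g‖^q for weak* null e_n, with q = 2, p/(p−1) and 1 respectively.
- In C[0,1], (O) is strictly reversed by the measures e_n = δ_{1/n}−δ₀ and g = δ₀.
- In ℓ₁, it is strictly reversed by the unit vectors e_n of ℓ_∞ and g = (−½,−½,…).
- In L_p[0,1], 1 < p < ∞, p ≠ 2, it is strictly reversed by a version of Opial's example [5], which we now recall.

Let y_n be independent functions taking the values 2 and −1 with probabilities 1/3 and 2/3, and put g_n = |y_n|^{p−1} sign y_n. Then g_n tends weakly to the constant g = (2^{p−1}−2)/3 ≠ 0. Since y_n has mean zero, e_n = g_n−g satisfies

$$\|g_n\|\,\|y_n\|=\langle g_n,y_n\rangle=\langle e_n,y_n\rangle<\|e_n\|\,\|y_n\| .$$

Hölder's inequality is strict because e_n is not a multiple of g_n, and none of these norms depends on n.

In C[0,1], ℓ₁ and these spaces L_p, therefore, the method can fail with exactly solved subproblems. On the other hand, every separable X contains a compact step region with dense span. With that choice theorem 1a) restores the full conclusion for all of class I.

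## Convex problems without cluster points

For convex problems with a bounded level set and a Slater point, [1] deduces from its cluster point theorem that F(x^k) tends to the optimal value. In Hilbert space this fails even for class III, although the ball is reliable there. The largest possible loss can be found exactly.

**Theorem 3:** *Let X be a Hilbert space, B the ball of radius β, and ε_k = 0. Let the problem be of class III, with F convex and Lipschitz with constant G > 0.*

*a) lim F(x^k) ≤ inf F + βG/2.*

*b) In ℓ₂ the factor 1/2 cannot be lowered. This remains so if we require that F is C^∞ with bounded level sets and a unique minimizer, that x^{k+1} is the only minimizer of F on the whole line x^k+ℝ∇F(x^k), and that x^k converges weakly to a point which is not optimal.*

**Proof:** a) Otherwise there are y∈X and c > 0 with F(x^k)−F(y) ≥ βG/2+c for all k. The step has direction −∇F(x^k) and length s_k ≤ β. By convexity,

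$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\frac{2s_k}{G}\big(F(x^k)-F(y)\big)+s_k^2\le\|x^k-y\|^2-\frac{2c}{G}s_k .$$

So Σs_k < ∞, and x^k converges to some x̂ with F(x̂) > F(y). By theorem 1c), ∇F(x̂) = 0, which contradicts convexity.

b) By scaling we may assume β = √2. Let u₀, u₁, … be the unit vectors and x_j the coordinates of x. Fix 0 < θ ≤ 1/4, put η_k = θ4^{−k}, and define

$$L_0(x)=\theta\sqrt{1+\|x-u_0\|^2},\qquad L_k(x)=x_k-x_{k+2}+\eta_k\sqrt{1+(x_{k+1}-1)^2}\quad(k\ge1).$$

These functions are convex and C^∞, with Lipschitz constant G = √2+θ.

— Let m_k be a convex C^∞ function on ℝ with m_k(s) = |s| for |s| ≥ η_k, and put M_k(s,t) = (s+t+m_k(s−t))/2. Then M_k is convex, and its partial derivatives are nonnegative with sum 1. It lies between max{s,t} and max{s,t}+η_k/2, and equals max{s,t} when |s−t| ≥ η_k. Define

$$F_0=L_0,\qquad F_k=M_k(F_{k-1},L_k).$$

Each F_k is convex, C^∞ and G-Lipschitz, and F_k ≥ L₀ ≥ θ.

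— For fixed x we have L_k(x) → 0. For large k, therefore, L_k ≤ θ/2 on the ball of radius θ/8 about x, and F_k = F_{k−1} there. So F = lim F_k is convex, C^∞ and G-Lipschitz. Its level sets are bounded, since F ≥ L₀.

— At the points 0 and u₀ we have L_k = √2η_k < θ−η_k for all k ≥ 1, and so F = L₀ there. Hence u₀ is the unique minimizer, F(u₀) = θ, and F(0) = √2θ.

— Let x^k = u_k+u_{k+1}, k ≥ 1. At this point

$$L_k=1+\eta_k,\qquad L_{k+1}=1+\sqrt2\,\eta_{k+1},\qquad L_j\le2\theta\ \ \text{for all other } j\ge0 .$$

Thus F_{k−1}(x^k) ≤ 2θ+θ/6 < 1, and L_k(x^k)−L_j(x^k) > η_j for all j > k. Only finitely many steps of the recursion act near x^k, so F = L_k in a neighbourhood of x^k. Consequently

$$\nabla F(x^k)=u_k-u_{k+2}=x^k-x^{k+1},$$

and d^k = x^{k+1}−x^k is the solution of (1). For small μ,

$$F(x^{k+1}+\mu d^k)=1+\eta_{k+1}\sqrt{1+\mu^2}.$$

By convexity, x^{k+1} is the only minimizer on the whole line.

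— The method therefore generates x^k, which tends weakly to the non-optimal point 0. We have lim F(x^k) − min F = 1−θ, while βG/2 = 1+θ/√2. The ratio tends to 1 as θ → 0. q.e.d.

The estimate in a) is the familiar one for subgradient steps of constant length [11], and the locally finite smoothing in b) follows the idea used for smooth norms on c₀. Bolte and Pauwels [12] have a planar example in which steepest descent with exact line minimization has several cluster points; the values in that example still tend to the minimum. Classical theorems which guarantee convergence of the values in Hilbert space assume a uniformly continuous gradient, see [13]. Part b) shows that this assumption cannot be dropped, even for a convex C^∞ function with bounded gradient.
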